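# VARIABLE SELECTION CONSISTENCY UNDER A MIS-SPECIFIED ORDERING FOR REGRESSION MODELS WITH NETWORK-STRUCTURED COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider Bayesian variable selection in which a directed acyclic graph (DAG) for the covariates is learned along with the regression, and a Markov random field prior of strength $b\le\log p$ favors connected predictors. We ask how large $b$ can be when the ordering supplied for the DAG is wrong. We assume Gaussian covariates with eigenvalues bounded above and below, $p\ge n$, $\log p=o(n)$, a sparse and detectable regression signal, known noise variance, and sparsity penalties that are a large multiple of $\log p$. The largest $b$ that guarantees selection consistency for all such covariates and all orderings has exact order $(\log p)^2/n$. For DAGs with at most one parent per vertex, the exact order is $(\log p)^{3/2}/\sqrt n$. A uniformly random ordering attains both limits. For each attractive Gaussian model, we give conditions for consistency and for failure in terms of the density of its thresholded covariance graph. More data can destroy consistency: for fixed $b>0$, there is a shuffled transcription factor network in which the posterior probability of the true variables tends to one if $n\le c(\log p)^3$, and to zero if $n\ge C(\log p)^3$.

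## 1. Introduction

In many high-dimensional regressions the predictors form a network, and the relevant ones are expected to lie close together in it. When the network is known, Li and Zhang (2010) and Stingo and Vannucci (2011) express this belief through a Markov random field (MRF) prior, which rewards each edge between selected variables. Li and Zhang point out that too large a reward $b$ causes a phase transition to very large models.

When the network is unknown, Peterson, Stingo and Vannucci (2016) learn it jointly with the regression. Cao and Lee (2021) use a Gaussian DAG with a given ordering and prove joint selection consistency. Their Remark 3 states that the result for the variables survives a mis-specified ordering, and a simulation with shuffled columns supports this. However, their theory requires $b=o\{(\log n)^2\log p/n^2\}$, whereas their recommended value is $b=1/2$. The later theory for undirected graphs in Cao and Lee (2022) also requires $b\to0$.

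A wrong ordering adds edges to a DAG. This is the fill-in of Gaussian elimination (Rose, Tarjan and Lueker, 1976), and the new coefficients need be neither few nor large. The consistency theorems of Cao, Khare and Ghosh (2019) and Lee, Lee and Lin (2019) therefore do not apply. Van de Geer and Bühlmann (2013) treat an unknown ordering under sparsity and beta-min conditions for every permutation, and Cao and Zhang (2019) average DAG-Wishart estimates over random orderings. To our knowledge, the effect of fill-in on a prior that uses the learned edges has not been studied.

In this paper, we ask how much network information can safely be borrowed under a wrong ordering. Put $\delta=\log p/n$. Under the assumptions listed in the abstract and stated fully in Section 4, we obtain three worst-case thresholds for $b$.

- Over all covariates, the critical order is $\delta\log p$ (Theorem 2). This exceeds the previously known range by a factor of order $n\log p/(\log n)^2$, and it is sharp even for DAGs satisfying the assumptions of Cao and Lee (2021).
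- If neighborhoods grow at rate $d$, a power of two, and the true model has bounded size, it is $\delta^\theta\log p$ up to logarithmic factors, for an explicit $\theta<1$ (Theorem 3).
- For DAGs with at most one parent per vertex, it is $\sqrt\delta\log p$ (Corollary 1).

For attractive models, which include the last class, we also identify the mechanism. After a shuffle, the effect of the MRF prior is governed by the graph of detectable *marginal* covariances (Theorems 4 and 5). The main tool is a coordinatewise comparison of sample and population scores at a posterior draw (Lemma 3). It needs no sparsity or beta-min condition on the true Cholesky factor.

Section 2 gives background and Section 3 specifies the model. Section 4 states the general results, and Section 5 applies them to the simulation designs of Cao and Lee (2021). Section 6 is a discussion. Proofs are in the Supplementary Materials.

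## 2. Preliminaries

### 2.1 Gaussian DAG models under a working ordering

Let $x\sim N_p(0,\Sigma)$ and $\Omega=\Sigma^{-1}$. Given an ordering of the variables, let $A_j$ be the set of variables above $j$. A DAG $\mathscr D$ respects the ordering if its parent sets satisfy $pa_j\subseteq A_j$. For any ordering, we can write
$$x_j=\sum_{i\in A_j}\phi^0_{ji}x_i+\text{noise},$$
where the noise is independent of $x_{A_j}$ and has variance $D^0_j$. The vectors $-\phi_j^0$ are the off-diagonal parts of the columns of the modified Cholesky factor of $\Omega$. Vectors are padded with zeros when needed. A *shuffle* is a uniformly random ordering, independent of the data.

We call $\Sigma$ *attractive* if, after changing the signs of some variables, $\Omega_{ij}\le0$ for all $i\ne j$. After these sign changes, all covariances, partial covariances and regression coefficients are nonnegative (Karlin and Rinott, 1983). A DAG model with at most one parent per vertex is attractive, because the graph of $\Omega$ is then a forest.

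### 2.2 DAG-Wishart distribution

We use the DAG-Wishart prior of Ben-David et al. (2016) with identity scale matrix and shape parameters $|pa_j|+\alpha_0$, for a fixed $\alpha_0>2$. Given $\mathscr D$, its columns are independent. The variance $D$ and coefficient vector $\phi$ of a vertex with parent set $S$ satisfy
$$D\sim IG(\alpha_0/2-1,\,1/2),\qquad \phi_S\mid D\sim N(0,DI),\qquad \phi_{S^c}=0. \tag{2.1}$$

## 3. Model Specification

Let $X$ be the $n\times p$ design matrix, with columns $X_j$. Its rows follow a Gaussian DAG model with prior (2.1). We identify the variable indicator $\gamma$ with its support, and let $G$ be the symmetric adjacency matrix of $\mathscr D$. The rest of the model is
$$Y\mid X,\beta_\gamma\sim N_n(X_\gamma\beta_\gamma,\sigma^2I),\qquad \beta_\gamma\mid\gamma\sim N(0,\tau^2\sigma^2I), \tag{3.1}$$
$$\pi(\gamma,\mathscr D)\propto\Big(\frac q{1-q}\Big)^{\sum_j|pa_j|}\exp(-a|\gamma|+b\gamma^TG\gamma)\,\mathbb I\Big\{|\gamma|<R,\ \max_j|pa_j|<R\Big\}. \tag{3.2}$$

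**Remark 1.** Cao and Lee (2021) write the MRF factor as a conditional prior, up to proportionality. We use the product (3.2), with no normalizing constant depending on $\mathscr D$. This is the version in which the columns of $\mathscr D$ can be updated in parallel, as in their sampler.

Let $\Pi_j$ be the posterior of $(S,\phi,D)$ at vertex $j$ when $b=0$, and write $\Pi_j[\cdot]$ for expectation. Define
$$Q(\gamma)=\min_\beta\{\|Y-X_\gamma\beta\|^2+\|\beta\|^2/\tau^2\},\qquad \Phi(\gamma)=\sum_{j\in\gamma}\log\Pi_j\big[e^{2b|S\cap\gamma|}\big].$$

**Lemma 1.** *For $|\gamma|<R$,*
$$\pi(\gamma\mid Y,X)\propto\det(I+\tau^2X_\gamma^TX_\gamma)^{-1/2}\exp\{-Q(\gamma)/(2\sigma^2)-a|\gamma|+\Phi(\gamma)\}.$$

Thus the ordering affects variable selection only through $\Phi$.

## 4. Selection Consistency under a Mis-specified Ordering

The rows of $X$ are independent $N_p(0,\Sigma)$ vectors, and $Y=X\beta_0+\xi$ with independent noise $\xi\sim N_n(0,\sigma^2I)$. The constant $\sigma$ is known. Let $\gamma_0$ be the support of $\beta_0$ and $s=|\gamma_0|$. A set is *inactive* if it is disjoint from $\gamma_0$. The following assumptions are in force in all results below.

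**Assumption 1.** The eigenvalues of $\Sigma$ lie in $[\epsilon_0,\epsilon_0^{-1}]$ for a fixed $\epsilon_0\in(0,1)$. Also, $p\ge n$ and $\delta=\log p/n\to0$.

This assumption does not involve the ordering, and it imposes no sparsity on the network.

**Assumption 2.** We have $1\le s\le\delta^{-1/2}$, $\|\beta_0\|^2\le\log p$ and $\min_{j\in\gamma_0}\beta_{0j}^2/\delta\to\infty$.

These conditions make selection consistent when $b=0$. Any failure below is therefore caused by the network prior.

**Assumption 3.** We have $a=\alpha_1\log p$ and $q/(1-q)=p^{-\alpha_1}$, where $\alpha_1$ is a sufficiently large constant depending on $(\epsilon_0,\alpha_0,\sigma)$. Also, $0\le b\le\log p$, $1\le\tau^2\le p$ and $R\ge1/\delta$.

This allows the choices $\tau^2=\sqrt{\log p}$ and $R=\lceil n/\log n\rceil$ of Cao and Lee (2021). Unlike them, we need $\alpha_1$ to be large.

We say that selection is *consistent* if $\pi(\gamma_0\mid Y,X)\to1$ in probability, and that it *fails* if $\pi(\gamma_0\mid Y,X)\to0$ in probability. "Every ordering" means every sequence of orderings chosen independently of the data. Constants $C$ in the theorems may depend on $\epsilon_0,\alpha_0,\alpha_1,\sigma$, and on $d$ in Theorem 3.

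### 4.1 General covariates

Define the effective in-degree of the working ordering by
$$\nu=1+\max_j\sum_i\min\{(\phi^0_{ji})^2/\delta,\ 1\}.$$

**Theorem 1.** *If $b(s+\nu)\le\log p$, then selection is consistent.*

If the ordering is correct for a DAG with at most $d$ parents per vertex, then $\nu\le d+1$. For bounded $s$ and $d$, the coupling $b$ can then be of order $\log p$. The next theorem gives the range that remains when the ordering is arbitrary.

**Theorem 2.**

*(a) If $b\le(\epsilon_0^2/2)(\log p)^2/n$, then selection is consistent under every ordering.*

*(b) There are true models with $s=1$ for which selection fails after a shuffle whenever $b\ge C(\log p)^2/n$. Their DAGs have in-degree of order $\delta^{-1/3}$ and nonzero coefficients of order $\delta^{1/6}$.*

The DAGs in (b) satisfy the sparsity and beta-min conditions in Assumption 2 of Cao and Lee (2021). A polynomial loss also occurs with bounded degrees. Put
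$$\lambda=\frac{1-\epsilon_0}{1+\epsilon_0},\qquad\theta=\frac{\log d}{\log d+2\log(1/\lambda)}.$$
Say that $\Omega$ has *growth rate $d$* if, for every $l$, each ball of radius $l$ in its graph has at most $(l+1)^2d^l$ vertices.

**Theorem 3.** *Fix $d\ge2$, a power of two.*

*(a) If $\Omega$ has growth rate $d$ and $b\{s+C\delta^{-\theta}\log^2(1/\delta)\}\le\log p$, then selection is consistent under every ordering.*

*(b) There are true models with $s=1$ and growth rate $d$ for which selection fails after a shuffle whenever $b\ge\delta^\theta\log p\,\log^{20}(1/\delta)$. Their DAGs have in- and out-degrees at most $d$ and nonzero coefficients $\pm\lambda/\sqrt d$.*

Since $\theta\to1$ as $\epsilon_0\to0$, two parents per vertex suffice to approach the exponent in Theorem 2.

### 4.2 Attractive covariates

Let $H_t$ be the graph joining $i\ne j$ when $|\Sigma_{ij}|\ge t$. In genomic terms, this is the co-expression network. Let $N_j$ be the set of neighbors of $j$ in $H_{\sqrt\delta}$. We first show that the learned DAG stays inside this graph.

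**Theorem 4.** *If $\Sigma$ is attractive, then under every ordering, with probability tending to one,*
$$\max_j\Pi_j\big[p^{2|S\setminus N_j|}\big]\le1+p^{-3}.$$

Let $e_t(F)$ be the number of edges of $H_t$ within $F$, and define
$$\rho(t)=\max\{e_t(F)/|F|:\ F\text{ inactive},\ 1\le|F|<R\}.$$
This density does not depend on the ordering.

**Theorem 5.** *Let $\Sigma$ be attractive.*

*(a) If $b\{s+\rho(\sqrt\delta)\}\le\log p$, then selection is consistent under every ordering.*

*(b) If $b\,\rho(C\sqrt\delta)/\{\log p\,\log(1/\delta)\}\to\infty$, then selection fails after a shuffle.*

**Remark 2.** The factor $\log(1/\delta)$ in (b) cannot be replaced by one of smaller order. An AR(1) chain has $\rho(C\sqrt\delta)\asymp\log(1/\delta)$, but it has at most two parents per vertex under every ordering (van de Geer and Bühlmann, 2013, Section 2.2.1). For $s=1$, Theorem 1 gives consistency at $b=(\log p)/4$.

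## 5. The Simulation Designs Revisited

### 5.1 Transcription factor networks

Scenarios 1 and 2 of Cao and Lee (2021) consist of independent transcription factors (TFs), each regulating several genes. We consider this design with $\lfloor p/(k+1)\rfloor$ TFs and $k$ genes per TF:
$$x_i=\sqrt{w/k}\;x_{TF}+\text{noise},\qquad w=\epsilon_0+\epsilon_0^{-1}-2. \tag{5.1}$$
The TFs, the noise terms and any leftover variables are independent standard normals. The eigenvalues of $\Sigma$ belong to $\{\epsilon_0,1,\epsilon_0^{-1}\}$. Under the correct ordering, Theorem 1 gives consistency when $b(s+2)\le\log p$, whatever the value of $k$.

**Theorem 6.** *Consider the design (5.1).*

*(a) Selection is consistent under every ordering if $b(s+k)\le\log p$.*

*(b) If $n<k^2\log p/w^2$, then $b(s+1)\le\log p$ suffices for the same conclusion.*

*(c) If $n\ge Ck^2\log p$ and $bk\ge C\log p$, then selection fails after a shuffle.*

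Fix $b>0$ and the nonzero regression coefficients, and take $R=p$ and $k=\lceil C\log p/b\rceil$. With the same network and prior, shuffled selection is consistent when $n$ is a small multiple of $(\log p)^3$, and fails when it is a large multiple. The larger sample detects the fill-in among the genes of one TF, and the MRF prior then rewards the resulting dense subgraph.

This design is the worst attractive case, up to constants.

**Corollary 1.** *If $\Sigma$ is attractive and $b\le(\epsilon_0/2)(\log p)^{3/2}/\sqrt n$, then selection is consistent under every ordering. There are DAG models with at most one parent per vertex for which selection fails after a shuffle whenever $b\ge C(\log p)^{3/2}/\sqrt n$.*

### 5.2 Banded covariance matrices

Cao and Lee shuffle the columns only in Scenario 3, where $\Sigma$ is banded. For fixed bandwidth, $\nu=O\{\log(1/\delta)\}$ under every ordering, as shown after the proof of Theorem 3. Theorem 1 then permits a fixed $b$ when $s$ is bounded and $\log p$ is at least a large multiple of $\log n$. Banded designs are thus unusually tolerant of shuffling.

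## 6. Discussion

We have determined how large the MRF coupling can be when the ordering is not trusted. The proofs also suggest a simple safeguard. Replace $\gamma^TG\gamma$ in (3.2) by $2\sum_{j\in\gamma}\min\{|pa_j\cap\gamma|,d\}$. This leaves the weights of DAGs with in-degree at most $d$ unchanged. Lemma 5(a) holds with the same proof, and now $\Phi(F)\le2bd|F|$. Hence selection is consistent under every ordering when $b(s+d)\le\log p$.

We have not found sharp constants. Theorem 3 leaves a logarithmic gap, and the two parts of Theorem 5 use different multiples of $\sqrt\delta$. We have also not treated unknown $\sigma$, data-dependent orderings, or the conditionally normalized MRF prior.

## Supplementary Materials

### S1. Basic bounds

Here $c$ and $C$ do not depend on $\alpha_1$, whereas $c_\alpha$ and $C_\alpha$ may. We take $n$ large. "With high probability" (whp) means with probability tending to one uniformly over orderings, so the lemmas apply conditionally on a shuffle.

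**Proof of Lemma 1.** We have $\gamma^TG\gamma=2\sum_{j\in\gamma}|pa_j\cap\gamma|$. Given $\gamma$, the prior and the likelihood of $X$ therefore factor over columns. Integrating them out gives a constant times $e^{\Phi(\gamma)}$. Integrating out $\beta_\gamma$ gives the determinant and the term in $Q$. ∎

We use two standard inequalities. First, $P(\chi^2_l\ge2l+3z)\le e^{-z}$ (Laurent and Massart, 2000). Second, the singular values of an $n\times l$ standard Gaussian matrix lie within $\sqrt l+z$ of $\sqrt n$ with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek, 2001). By a union bound, for any sufficiently small $\kappa\in(0,1/7]$, whp
$$\frac{\epsilon_0}2\|y\|^2\le\frac{\|Xy\|^2}n\le\frac2{\epsilon_0}\|y\|^2\quad\text{whenever }|\mathrm{supp}(y)|\le2\kappa/\delta. \tag{S.1}$$

Assumption 1 gives $D_j^0\in[\epsilon_0,\epsilon_0^{-1}]$ and $\|\phi_j^0\|\le\epsilon_0^{-1}$. Let $\varepsilon_j=X_j-X\phi_j^0$ and $T_j=\{i:(\phi^0_{ji})^2>\delta\}$, and let $e_i$ denote a coordinate vector. Gaussian and chi-square tail bounds give, whp,
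$$\Big|\frac{\|\varepsilon_j\|^2}{nD_j^0}-1\Big|\le C\sqrt\delta,\qquad\|Xy\|^2\le Cn\|y\|^2,\qquad|\varepsilon_j^TXy|\le Cn\sqrt\delta\,\|y\| \tag{S.2}$$
for all $j$ and all $y\in\{e_i:i\in A_j\}\cup\{\phi_j^0,\phi^0_{j,T_j^c}\}$. Below, these events are included in every whp statement.

Put $n'=n+\alpha_0-2$ and $\Gamma_S=I+X_S^TX_S$, and let
$$Q_j(S)=1+\min_\psi\{\|X_j-X_S\psi\|^2+\|\psi\|^2\},$$
with minimizer $\hat\phi$. Under $\Pi_j$, given $S$,
$$D\sim Q_j(S)/\chi^2_{n'},\qquad\phi_S\mid D\sim N(\hat\phi,D\Gamma_S^{-1}).$$
If $|S|\le\kappa/\delta$, then (S.1) shows that $Q_j(S)$ and the eigenvalues of $\Gamma_S$ lie in $[cn,Cn]$, and that $\|\hat\phi\|\le C$. Hence, for a constant $M$ not depending on $\kappa$ or $\alpha_1$,
$$\Pi_j(\|\phi\|\le M,\ M^{-1}\le D\le M\mid S)\ge1-3e^{-n}. \tag{S.3}$$

For a draw at vertex $j$, define
$$v=e_j-\phi,\qquad g=X^TXv/n,\qquad h=\Sigma v,\qquad\zeta=\varepsilon_j^TXv/(nD_j^0).$$
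We call $g$ and $h$ the sample and population scores. Suppose that $|S|\le\kappa/\delta$ and $\|\phi\|\le M$. Since $Xv=\varepsilon_j+X\phi_j^0-X\phi$, (S.2) gives
$$|\zeta-1|\le C\sqrt\delta(1+\|\phi\|_1)\le C(\sqrt\delta+M\sqrt\kappa).$$
We fix $\kappa$ so small that $\zeta\in[1/2,3/2]$ for these draws. The constant $\alpha_1$ is chosen afterwards.

### S2. The posterior of a parent set

**Lemma 2.** *Whp, $\Pi_j(|S|=l)\le p^{-6l}$ for all $j$ and all $l>\min\{\kappa/\delta,2\nu\}$.*

**Proof.** The marginal density of $X_j$ under parent set $S$ is
$$\mathcal M_j(S)=\pi^{-n/2}\frac{\Gamma(n'/2)}{\Gamma(\alpha_0/2-1)}\det(\Gamma_S)^{-1/2}Q_j(S)^{-n'/2}.$$
Let $f_j$ be the true conditional density of $X_j$ given $X_{A_j}$. Then $E\{\mathcal M_j(S)/f_j\}=1$. By Markov's inequality, whp $\sum_{|S|=l}\mathcal M_j(S)\le p^{3l}f_j$ for all $j$ and $l\ge1$.

Let $T\in\{\emptyset,T_j\}$. Inserting $\psi=\phi^0_{j,T}$ and using (S.2) gives
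$$Q_j(T)\le\|\varepsilon_j\|^2+C(n\|\phi^0_{j,T^c}\|^2+\log p).$$
Also, $\det\Gamma_T\le(Cn)^{|T|}$ and $f_j\le(2\pi e\|\varepsilon_j\|^2/n)^{-n/2}$. Stirling's formula then yields
$$\mathcal M_j(T)/f_j\ge p^{-C(|T|+1)}\exp(-Cn\|\phi^0_{j,T^c}\|^2).$$
Thus, if $|T|<R$,
$$\log_p\Pi_j(|S|=l)\le-(\alpha_1-3)l+(\alpha_1+C)|T|+C+C\|\phi^0_{j,T^c}\|^2/\delta.$$
For $l>\kappa/\delta$, take $T=\emptyset$, so the positive terms total at most $Cl/\kappa$. For $2\nu<l\le\kappa/\delta$, take $T=T_j$, so they total at most $(\alpha_1+C)\nu\le(\alpha_1+C)l/2$. In both cases the claim follows for large $\alpha_1$. ∎

Write $\|y\|_{(l)}=\max_{|I|\le l}\|y_I\|$. Call a draw *$l$-regular* if $\|\phi\|\le M$, $M^{-1}\le D\le M$, and
$$\|g_S\|_{(l)}\le C\sqrt{l\delta},\qquad\|(g-\zeta h)_{A_j}\|_{(l)}\le C\sqrt{l\delta}. \tag{S.4}$$
Related comparisons for the Lasso appear in Javanmard and Montanari (2018) and Bellec and Zhang (2022). Our argument applies to a multimodal posterior because it conditions on the population score.

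**Lemma 3.** *Whp, for all $j$ and $1\le l\le\kappa/\delta$,*
$$\Pi_j(|S|\le\kappa/\delta,\ \text{the draw is not }l\text{-regular})\le p^{-6l}.$$

**Proof.** The bounds on $\phi$ and $D$ follow from (S.3), since $e^{-n}\le p^{-7l}$. Given $(S,D)$,
$$ng_S-\phi_S=\Gamma_S(\hat\phi-\phi_S)\sim N(0,D\Gamma_S).$$
A union bound over subsets of $S$ gives the first part of (S.4), with a further exceptional probability at most $p^{-7l}$.

For the second part, fix $j$ and $I\subseteq A_j$ of size $\min\{l,|A_j|\}$. On the set $\mathcal V=\{(S,\phi):|S|\le\kappa/\delta,\|\phi\|\le M\}$, we have $\|h\|\le C$. Partition $\mathcal V$ by rounding $h_I$ to the grid $p^{-3}\mathbb Z^I$. This gives at most $p^{4l}$ nonrandom cells. Fix a cell of positive prior mass, with grid point $\mu$, and put
$$v'=v-\Sigma_{II}^{-1}(h_I-\mu),\qquad Z=X_I-\varepsilon_j\mu^T/D_j^0.$$
The correction to $v$ is made in the coordinates $I$. Then $(\Sigma v')_I=\mu$ and $v'_j=1$ throughout the cell.

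In each row, the covariance of $\varepsilon_j$ with $Xv'$ is $D_j^0$. Hence the covariance of $Z$ with $Xv'$ is $\mu-\mu=0$. By joint normality, $Z$ is independent of the entire family $\{Xv'\}$ indexed by the cell. The rows of $Z$ are independent, with covariance matrix of norm at most $C$.

With $D$ integrated out, $\Pi_j$ has density proportional to
$$c_S\,(1+\|\phi\|^2+\|Xv\|^2)^{-(n'+|S|)/2},$$
where $c_S$ is nonrandom. Let $\Pi'$ be the probability measure on the cell obtained by replacing $Xv$ with $Xv'$. It is a function of $\{Xv'\}$. Conditioning on this family and using Fubini's theorem gives
$$E\,\Pi'\big(\|Z^TXv'\|^2>Cl\log p\,\|Xv'\|^2\big)\le p^{-20l}.$$
By Markov's inequality and a union bound, whp this $\Pi'$-probability is at most $p^{-8l}$ for all $j$, $l$, $I$ and cells.

On (S.1), $\|Xv-Xv'\|\le C\sqrt{nl}\,p^{-3}\le Cp^{-2}$. The two unnormalized log densities therefore differ by at most $Cnp^{-2}$, so $\Pi_j(\cdot\mid\text{cell})\le2\Pi'$. Moreover, $\|Xv'\|\le C\sqrt n$ and $\|Z\|\le C\sqrt n$, while
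$$Z^TXv/n=g_I-\zeta\mu,\qquad\|h_I-\mu\|\le p^{-2}.$$
Thus $\|g_I-\zeta h_I\|\le C\sqrt{l\delta}$, except with conditional probability at most $2p^{-8l}$. Average over the cells and sum over the at most $p^l$ sets $I$. ∎

**Lemma 4.** *There is $K\ge1$, depending on $\alpha_1$, such that whp $\Pi_j(\|h_{A_j}\|_\infty>K\sqrt\delta)\le p^{-2}$ for all $j$.*

**Proof.** Take a draw with $|S|\le\kappa/\delta$ and $D\le M$, and let $i\in A_j\setminus S$. Adding $i$ and integrating over its coefficient multiplies the posterior density by
$$p^{-\alpha_1}(1+\|X_i\|^2)^{-1/2}\exp\Big\{\frac{n^2g_i^2}{2D(1+\|X_i\|^2)}\Big\}\ge p^{-\alpha_1-1}e^{cng_i^2}.$$
This exceeds $p^4$ if $g_i^2>C_\alpha\delta$, so such draws have posterior mass at most $p^{-4}$. Sum over $i$, and apply Lemma 2 and Lemma 3 with $l=1$, recalling that $\zeta\ge1/2$. ∎

**Proof of Theorem 4.** Sign changes do not alter the posterior of $(\gamma,\mathscr D)$, so assume $\Omega_{ij}\le0$ for $i\ne j$. Put $S_0=S\cap N_j$ and $T=S\setminus N_j$. Consider an $l$-regular draw with $|T|=l\ge1$ and $|S|\le\kappa/\delta$. By (S.4), $\|h_S\|_{(l)}\le C\sqrt{l\delta}$.

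The matrix $B=\Sigma_{S_0S_0}^{-1}\Sigma_{S_0T}$ is entrywise nonnegative, and $\|B\|\le\epsilon_0^{-2}$. For $i\in T$,
$$0\le\mathrm{Cov}(x_i,x_j\mid x_{S_0})=\Sigma_{ij}-\sum_{i'\in S_0}B_{i'i}\Sigma_{i'j}\le\sqrt\delta\Big(1-\sum_{i'\in S_0}B_{i'i}\Big).$$
So the column sums of $B$ are at most one, and these partial covariances are at most $\sqrt\delta$.

Split $h_{S_0}$ into its $l$ entries of largest magnitude and the rest. The first part has norm at most $C\sqrt{l\delta}$, and every remaining entry has magnitude at most $C\sqrt\delta$. Using $\|B\|$ for the first part and the column sums for the second gives $\|B^Th_{S_0}\|\le C\sqrt{l\delta}$. Now
$$h_T-B^Th_{S_0}=\mathrm{Cov}(x_T,x_j\mid x_{S_0})-\mathrm{Var}(x_T\mid x_{S_0})\phi_T,$$
and the conditional variance has eigenvalues at least $\epsilon_0$. Hence $\|\phi_T\|\le C\sqrt{l\delta}$.

Setting $\phi_T$ to zero raises the residual sum of squares by
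$$2n\phi_T^Tg_T+\|X_T\phi_T\|^2\le Cl\log p.$$
Since $D\ge M^{-1}$, the likelihood falls by a factor of at most $p^{Cl}$. The prior of $\phi_T$ integrates to one, and deleting $T$ multiplies the prior weight of the parent set by $p^{\alpha_1l}$. There are at most $p^l$ choices of $T$. These draws therefore have total posterior mass at most $p^{(C+1-\alpha_1)l}\le p^{-6l}$.

Combining this with Lemmas 2 and 3,
$$\Pi_j\big[p^{2|S\setminus N_j|}\big]\le1+3\sum_{l\ge1}p^{-4l}\le1+p^{-3}.\qquad∎$$

### S3. From the learned DAG to variable selection

Let $\bar e(F)=\sum_{i,j\in F}\Pi_j(i\in S)$ be the expected number of learned edges within $F$.

**Lemma 5.** *Whp, both of the following implications hold.*

*(a) If $\Phi(F)+4bs|F|\le5|F|\log p$ for every inactive $F$ with $|F|<R$, then $\pi(\gamma_0\mid Y,X)\ge1-1/p$.*

*(b) If $b\,\bar e(F)\ge a|F|$ for some inactive $F$ with $1\le|F|\le R/2$, then $\pi(\gamma_0\mid Y,X)\le1/p$.*

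**Proof.** Adding a variable cannot increase $Q$, and it multiplies the determinant in Lemma 1 by a factor in $[1,p^3]$. The function $\Phi$ is nondecreasing. For inactive $F$, its definition gives
$$\Phi(\gamma_0)+\Phi(F)\le\Phi(\gamma_0\cup F)\le\Phi(\gamma_0)+\Phi(F)+4bs|F|. \tag{S.5}$$

For (b), Jensen's inequality gives $\Phi(F)\ge2b\,\bar e(F)$. The posterior odds of $\gamma_0\cup F$ against $\gamma_0$ are therefore at least $p^{(\alpha_1-2)|F|}$.

For (a), let $\gamma\ne\gamma_0$. Put $f=|\gamma\setminus\gamma_0|$, $f'=|\gamma_0\setminus\gamma|$ and $\gamma^+=\gamma\cup\gamma_0$, and let $P_\gamma$ project onto the span of $X_\gamma$. Given $X$, the squared norms of $(P_{\gamma^+}-P_{\gamma_0})\xi/\sigma$ and $(P_{\gamma^+}-P_\gamma)\xi/\sigma$ are chi-square with at most $f+f'$ degrees of freedom. At most $p^l$ models have $f+f'=l$. So whp both squared norms are at most $C(f+f')\log p$ for all $\gamma$.

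The least squares estimate on $\gamma_0$ has squared norm at most $C\|Y\|^2/n\le C\log p$ whp. Consequently,
$$Q(\gamma_0)-Q(\gamma)\le C(f+f')\log p-\tfrac12\|(I-P_\gamma)X\beta_0\|^2.$$
By (S.1) and (S.5), the log posterior odds of $\gamma$ against $\gamma_0$ are at most
$$-(\alpha_1-C)f\log p+(\alpha_1+C)f'\log p-cnf'\min_{j\in\gamma_0}\beta_{0j}^2\;\mathbb I\{f\le\kappa/\delta\}.$$
This is at most $-3(f+f')\log p$. For $f\le\kappa/\delta$, that follows from Assumption 2. Otherwise it follows from $f'\le s=o(f)$. Summing over $\gamma$ proves (a). ∎

**Proof of Theorems 1 and 2(a).** Since $b\le\log p$, Lemma 2 gives $\Pi_j[e^{2b|S|}]\le2e^{4b\nu}$. Thus $\Phi(F)\le(4b\nu+1)|F|$, and Lemma 5(a) proves Theorem 1. Theorem 2(a) follows because $\nu\le1+\epsilon_0^{-2}/\delta$ and $s\le\delta^{-1/2}$. ∎

**Proof of Theorem 5.** Theorem 4 gives $\Phi(F)\le2b\,e_{\sqrt\delta}(F)+|F|p^{-3}$, so (a) follows from Lemma 5(a).

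For (b), make the sign changes as before and put $t=3K\sqrt\delta$. We first find edges that the posterior must keep. Suppose that $i\in A_j$, $\Sigma_{ij}\ge t$, and
$$\sum_{i'\in A_j\setminus\{i\}}\Sigma_{ii'}\Sigma_{i'j}\le\frac{\epsilon_0\Sigma_{ij}}{2(1+K)}. \tag{S.6}$$
Consider a draw with $S\subseteq N_j$ and $\|h_{A_j}\|_\infty\le K\sqrt\delta$, and suppose that $i\notin S$. Put $B=\Sigma_{SS}^{-1}\Sigma_{Si}$ and $\Delta=B^T\Sigma_{Sj}$.

Nonnegativity gives $B_{i'}\le\Sigma_{ii'}/\Sigma_{i'i'}$, so (S.6) yields $\Delta\le\Sigma_{ij}/\{2(1+K)\}$. Also, $\sqrt\delta\|B\|_1\le\Delta$ because $S\subseteq N_j$. Therefore
$$h_i=\Sigma_{ij}-\Delta+B^Th_S\ge\Sigma_{ij}-(1+K)\Delta\ge\Sigma_{ij}/2>K\sqrt\delta,$$
a contradiction. By Theorem 4 and Lemma 4, whp $\Pi_j(i\in S)\ge1/2$ for all such pairs.

Next, we use a walk expansion, as in Malioutov, Johnson and Willsky (2006). The matrix $V=I-\epsilon_0\Omega$ is entrywise nonnegative, with $\|V\|\le1-\epsilon_0^2$. We have
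$$\Sigma=\epsilon_0\sum_{l\ge0}V^l,\qquad\Sigma^2=\epsilon_0^2\sum_{l\ge0}(l+1)V^l.$$
Splitting the second series at $l=C\log(1/\delta)$ gives
$$(\Sigma^2)_{ij}\le C\log(1/\delta)\,\Sigma_{ij}\quad\text{whenever }\Sigma_{ij}\ge\sqrt\delta. \tag{S.7}$$

Generate the shuffle by ranking independent uniform labels on $(0,1)$. Let $F_0$ attain $\rho=\rho(t)$, and put
$$e_0=\rho|F_0|,\qquad\omega=\frac{b\rho}{\log p\,\log(1/\delta)},\qquad u=\frac1{\sqrt\omega\,\log(1/\delta)}.$$
Since $b\le\log p$, we have $u|F_0|\ge u\rho\ge\sqrt\omega\to\infty$. Let $\mathcal L$ be the set of variables with labels above $1-u$, and let $F=F_0\cap\mathcal L$. With probability tending to one, $|F|\le2u|F_0|\le R/2$.

The count $e_t(F)$ has mean $u^2e_0$ and variance at most $u^2e_0+2u^3e_0|F_0|$. The variance is of smaller order than the squared mean, so $e_t(F)/(u^2e_0)\to1$ in probability.

Call an edge $\{i,j\}$ of $H_t$ within $F$ *blocked* if $\sum_{i'\in\mathcal L\setminus\{i,j\}}\Sigma_{ii'}\Sigma_{i'j}$ exceeds the right side of (S.6). Given $i,j\in\mathcal L$, Markov's inequality and (S.7) bound this probability by $C_\alpha u\log(1/\delta)\to0$. Hence, with probability tending to one, $F$ contains at least $u^2e_0/2$ unblocked edges.

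Each unblocked edge satisfies (S.6) with $j$ its lower endpoint, because $A_j\subseteq\mathcal L$. Thus
$$b\,\bar e(F)/|F|\ge bu\rho/8=\sqrt\omega\,\log p/8,$$
and Lemma 5(b) applies. ∎

### S4. The sharpness constructions

A *module* is a set of covariates independent of all the others. A shuffle induces independent uniform orderings on disjoint modules.

**Lemma 6.** *Whp, the following holds. Suppose that an inactive module $F$ of size $m\le R/2$ contains at least $\eta m^2$ pairs with $(\phi^0_{ji})^2\ge t$. If $t\ge4K^2\epsilon_0^{-2}\delta/\eta$ and $b\eta m\ge2a$, then $\pi(\gamma_0\mid Y,X)\le1/p$.*

**Proof.** For $j\in F$ and $J=A_j\cap F$, we have $h_J=\Sigma_{JJ}(\phi_j^0-\phi)_J$. By Lemma 4, $\|(\phi_j^0-\phi)_J\|^2\le K^2\epsilon_0^{-2}m\delta$, except with posterior probability at most $p^{-2}$. Each omitted coefficient with square at least $t$ contributes at least $t$ to this norm.

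Since $t\le\epsilon_0^{-2}$ and $p^{-2}\le\delta$, the expected number of such omissions at $j$ is at most $2K^2\epsilon_0^{-2}m\delta/t\le\eta m/2$. Hence $\bar e(F)\ge\eta m^2/2$, and Lemma 5(b) applies. ∎

**Proof of Theorem 6.** The components have at most $k+1$ vertices, so $\rho(\sqrt\delta)\le k/2$. Two genes with the same TF have covariance $w/k$. Under (b), this is below $\sqrt\delta$, so $H_{\sqrt\delta}$ is a forest and $\rho(\sqrt\delta)\le1$. Theorem 5(a) gives (a) and (b).

In (c), $k\ge C$ because $b\le\log p$. There are at least $\delta^{-1/2}\log p$ modules, and at most $s$ meet $\gamma_0$. With probability tending to one, some inactive module therefore has at least half of its genes above its TF.

Let $j$ be one of these genes, with $l$ genes of the module above it. The TF is not in $A_j$, so inverting $I+(w/k)\mathbf 1\mathbf 1^T$ shows that each of the $l$ coefficients equals
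$$\frac w{k+lw}\ge\frac w{k(1+w)}.$$
Apply Lemma 6 with $m=k+1$, $\eta=1/32$ and $t=w^2/\{k(1+w)\}^2$. ∎

**Proof of Corollary 1.** After sign changes, $2t\,e_t(F)\le\mathbf 1_F^T\Sigma\mathbf 1_F\le|F|/\epsilon_0$. So $\rho(\sqrt\delta)\le1/(2\epsilon_0\sqrt\delta)$, and Theorem 5(a) gives the first claim. For the second, use Theorem 6(c) with $k=\lfloor(C\delta)^{-1/2}\rfloor$. ∎

The remaining proofs use the following approximation (Demko, Moss and Smith, 1984). For each $l\ge0$, there is a polynomial $\mathcal P_l$ of degree at most $l$ such that
$$\sup_{z\in[\epsilon_0,1/\epsilon_0]}|z^{-1}-\mathcal P_l(z)|\le C\lambda^l. \tag{S.8}$$

Our second construction is based on the butterfly network of the fast Walsh–Hadamard transform. Let $d$ be a power of two, and let $\mathsf H$ be a $d\times d$ orthogonal matrix with entries $\pm d^{-1/2}$. Put $k=d^r$, and let $O_l$ apply $\mathsf H$ to the $l$th factor of $(\mathbb R^d)^{\otimes r}$. Define layers $x^{(0)},\dots,x^{(r)}\in\mathbb R^k$ by
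$$x^{(0)}\sim N(0,I),\qquad x^{(l)}=\lambda O_lx^{(l-1)}+\sqrt{1-\lambda^2}\,Z_l,$$
with independent standard normal vectors $Z_l$. This is a DAG on $m=(r+1)k$ vertices, with in- and out-degrees at most $d$.

Its covariance is $(\lambda^{|l-l'|})_{l,l'}\otimes I$, conjugated by the block diagonal orthogonal matrix with blocks $O_l\cdots O_1$. The AR(1) spectral density shows that its eigenvalues lie between $(1-\lambda)/(1+\lambda)=\epsilon_0$ and $\epsilon_0^{-1}$. Also, $\Omega$ is block tridiagonal, and its graph is the skeleton of the DAG.

A walk of at most $l$ steps stays in one of $l+1$ windows of $l+1$ consecutive layers. Within a window it can change only $l$ tensor indices. Hence $\Omega$ has growth rate $d$.

**Lemma 7.** *Shuffle a butterfly module. With probability at least $cr^{-8}$, at least $cr^{-10}m^2$ pairs satisfy $(\phi^0_{ji})^2\ge\lambda^{2r}/(4k)$. Here $c$ depends only on $\epsilon_0$.*

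**Proof.** Use uniform labels. Fix $j$ in layer $r$, and condition on its label being $1-u$. Then $A=A_j$ contains each other vertex independently with probability $u$. Put $z=\Sigma_{Aj}$ and $y=(\Sigma_{AA}-I)z$, so that
$$\phi_j^0=z-\Sigma_{AA}^{-1}y.$$
Superscripts denote layers. We have $E\|z^{(l')}\|^2\le u\lambda^{2(r-l')}$. The diagonal blocks of $\Sigma-I$ vanish, and the parts of $A$ in different layers are independent. Minkowski's inequality gives
$$(E\|y^{(l)}\|^2)^{1/2}\le\sum_{l'\ne l}u\lambda^{|l-l'|+r-l'}\le ru\lambda^{r-l}.$$

With $W=A^c$, we have $\Sigma_{AA}^{-1}=\Omega_{AA}-\Omega_{AW}\Omega_{WW}^{-1}\Omega_{WA}$. For $l\ge3$, replacing $\Omega_{WW}^{-1}$ by $\mathcal P_{l-3}(\Omega_{WW})$ makes block $(0,l)$ vanish. By (S.8), that block of $\Sigma_{AA}^{-1}$ has norm at most $C\lambda^l$. The same bound is immediate for $l\le2$. Therefore
$$E\|(\phi_j^0-z)^{(0)}\|^2\le Cr^4u^2\lambda^{2r}.$$

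Since $O_r\cdots O_1=\mathsf H^{\otimes r}$, every entry of $z^{(0)}$ has magnitude $\lambda^r/\sqrt k$. The expected number of $i$ in layer $0$ with $|\phi^0_{ji}|\ge\lambda^r/(2\sqrt k)$ is thus at least $uk(1-Cr^4u)$.

Integrate over $0<u<1/(2Cr^4)$ and sum over $j$. The number of such pairs between layers $0$ and $r$ has mean at least $cr^{-8}k^2$, and it never exceeds $k^2$. It is therefore at least half its mean with probability at least $cr^{-8}/2$. ∎

In both proofs below, we use $\lfloor p/m\rfloor$ independent butterfly modules, complete them with independent standard normal variables, and take $\beta_0=e_1$.

**Proof of Theorem 2(b).** Take $r=3$, and let $d$ be the largest power of two with $d^3\le c_\alpha/\delta$, for a small $c_\alpha$. Then $m\asymp1/\delta$ and $m\le R/2$. The number of modules tends to infinity because $p\delta\ge\log p$. With probability tending to one, some inactive module has the property in Lemma 7. Apply Lemma 6 with constant $\eta$ and $t=\lambda^6/(4k)$. ∎

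**Proof of Theorem 3.** For (a), write $\phi_j^0=-\Omega_{AW}\Omega_{WW}^{-1}e_j$, with $A=A_j$ and $W=A^c$. By (S.8), this vector is within $C\lambda^l$ of one supported on the ball of radius $l$ around $j$. Hence
$$\nu\le1+(l+1)^2d^l+C\lambda^{2l}/\delta.$$
The smallest $l$ with $(\lambda^2/d)^l\le\delta$ gives $\nu\le C\delta^{-\theta}\log^2(1/\delta)$. Apply Theorem 1.

For (b), let $r$ be the largest integer with $(\lambda^2/d)^r\ge C_\alpha r^{10}\delta$. Then $r\asymp\log(1/\delta)$ and $k\asymp(r^{10}\delta)^{-\theta}$. In particular, $m\le R/2$ and $r^{-8}p/m\to\infty$. With probability tending to one, some inactive module has the property in Lemma 7. Apply Lemma 6 with $\eta=cr^{-10}$ and $t=\lambda^{2r}/(4k)$, noting that $\eta m\ge c_\alpha\delta^{-\theta}r^{-19}$. ∎

Finally, for the claim in Section 5.2, apply (S.8) to $\phi_j^0=\Sigma_{AA}^{-1}\Sigma_{Aj}$. Balls of radius $l$ in the graph of a banded $\Sigma$ have $O(l)$ vertices. Thus $\nu=O(l+\lambda^{2l}/\delta)$, and we take $l$ of order $\log(1/\delta)$.
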